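\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\title{\bf Learning-augmented auctions\\ beyond the highest bidder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An item is sold by a truthful auction to $n$ bidders with valuations in $[1,H]$, and the seller has a prediction of the highest valuation. Caragiannis and Kalantzis determined the trade-off between the consistency $\gamma$ and the robustness $\rho$ of the revenue for auctions in which only a highest bidder can win. We remove this restriction and obtain a better trade-off for every $n\geq 2$. For two bidders, we characterize all pairs $(\gamma,\rho)$ that randomized truthful auctions can achieve. For every $n$, we find the exact trade-off when consistency is high and $H$ is at most $\gamma/\rho$ times the prediction; here robustness can improve by a factor linear in $n$. We also determine the limiting trade-off as $n$ grows. When the prediction exceeds $1/\rho$, our necessary and sufficient conditions differ by a term that is exponentially small in $n$.
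\end{abstract}

\section{Introduction}
A seller has one item and $n$ potential buyers. She knows that every valuation lies in $[1,H]$, and she has a prediction $\hu$ of the highest one, which may be wrong. She wants a truthful auction whose expected revenue is comparable to the highest valuation on every input. In this model, due to \citet{XL22}, an auction is {\em $\gamma$-consistent} if it earns a $\gamma$-fraction of the highest valuation whenever the prediction is right. It is {\em $\rho$-robust} if it always earns a $\rho$-fraction.

\citet{CK24} studied {\em intuitive} auctions, a class of anonymous randomized auctions in which only a highest bidder can win. Their main theorem states that, for $\rho\leq\gamma$, such an auction can be $\gamma$-consistent and $\rho$-robust exactly when
\begin{align}\label{eq:CK}
\gamma+\rho\ln M\leq 1,\qquad\text{where } M=\max\{\hu,H\rho/\gamma\}.
\end{align}
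Their impossibility proof uses a single bidder. For $\hu>1$, it also applies to intuitive auctions with more bidders, because the other bids can be fixed at $1$.

One might conclude that additional bidders are useless in the worst case. However, a bidder with valuation $1$ is still willing to pay $1$. The auction behind (\ref{eq:CK}) often leaves the item unsold, and could offer it to a lower bidder instead. This has a cost: a bidder who can get the item cheaply with a low bid must keep the corresponding utility when she bids high. An optimal auction has to balance the two effects across all bid profiles, and the problem no longer reduces to a single bidder.

\subsection{Our contribution}
We study the trade-off over {\em all} dominant-strategy incentive-compatible (DSIC) auctions. Our main result, Theorem~\ref{thm:two}, is a necessary and sufficient condition for two bidders, valid for every $H$ and $\hu$. The auctions in its proof keep their guarantees with any larger number of bidders.

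Theorems~\ref{thm:every} and~\ref{thm:large} treat general $n$. They show that, for $\hu>1$ and $n\geq2$, every positive pair satisfying (\ref{eq:CK}) can be improved in both coordinates. They give the exact trade-off for every $n$ in a regime of high consistency, and for all parameters in the limit $n\to\infty$. For $\hu>1/\rho$, they locate the boundary up to an error of $e^{-\Omega(n)}$. For large predictions, they show that the effect of $n$ bidders on (\ref{eq:CK}) is to divide $M$ by $\Theta(\min\{n,1/\rho\})$. We do not obtain an exact condition covering all parameters for a fixed $n\geq3$.

The table gives two examples; all entries are optimal values, rounded.
\begin{center}
\begin{tabular}{lccc}
\hline
 & condition (\ref{eq:CK}) & $n=2$ & $n\to\infty$\\\hline
best $\rho$ for $H=10$ and $\gamma=\rho$ & $0.303$ & $0.374$ & $0.476$\\
best $\gamma$ for $H=100$, $\hu=10$, $\rho=0.15$ & $0.485$ & $0.652$ & $0.921$\\\hline
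\end{tabular}
\end{center}

\subsection{Related work}
Besides the two papers above, the closest work is that of \citet{ABB23}. They find the optimal ratio between revenue and highest valuation, without predictions, when valuations in a known interval are i.i.d.\ or positively dependent. They already show that selling to lower bidders is necessary for optimality in that setting. We borrow their pooling auctions and their rules in which allocation probabilities depend only on the highest bid. The function that we call $\ln_n$ also occurs in their reserve price distributions. Their guarantees hold on average over the valuations, whereas ours hold at every profile. The two problems have different answers: for two bidders and $H=10$, their ratio is about $0.404$. Pooling has since been applied to multiple units \citep{RMU}. The survey of \citet{H26} reports a related benefit from selling to the lower bidder under regular i.i.d.\ valuations.

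For one bidder and no prediction, the optimal ratio is $1/(1+\ln H)$; see \citet{EM10}. When valuations can be zero and are arbitrarily correlated, the minimax regret problem reduces to one bidder \citep{KIKW20}. Our gains come from the positive lower bound on valuations.

Products of equal-revenue distributions are a standard tool for impossibility results on competitive auctions \citep{GHKSW06}. \citet{CGL14} use them to characterize the attainable monotone benchmarks for digital goods by a family of integral inequalities. Theorem~\ref{thm:two} has a similar form, but the supply constraint leads us to correlated distributions. Predictions in competitive auctions, with different benchmarks, are studied by \citet{LWZ24} and \citet{SSPS26}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $H>1$, $\hu\in[1,H]$, $0<\rho\leq\gamma\leq1$, and $\rho<1$. (For $\rho=0$, posting the price $\hu$ gives $\gamma=1$.) On a bid vector $\vv$, an auction gives the item to bidder $i$ with probability $x_i(\vv)$, where $\sum_i x_i(\vv)\leq1$, and charges her $p_i(\vv)$ in expectation. Her utility is $u_i=v_ix_i-p_i$, and the revenue is $\Rev(\vv)=\sum_ip_i(\vv)$. The auction is DSIC if, whatever the others bid, truthful bidding maximizes utility and makes it non-negative. We call $(\gamma,\rho)$ {\em achievable} if some DSIC auction is $\gamma$-consistent and $\rho$-robust.

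\begin{lemma}[\citealp{M81}]
An auction is DSIC if and only if, for all $i$ and $\vv_{-i}$, the function $x_i(\cdot,\vv_{-i})$ is non-decreasing, $u_i(1,\vv_{-i})\geq0$, and $u_i(t,\vv_{-i})=u_i(1,\vv_{-i})+\int_1^tx_i(z,\vv_{-i})\ud z$.
\end{lemma}

We always take $u_i(1,\vv_{-i})=0$, which can only raise the revenue. An auction is then specified by its monotone allocation rule. With $i$ and $\vv_{-i}$ suppressed, we have
\begin{align}\label{eq:pay}
\frac{u(t)}{t}=\int_1^t\frac{p(z)}{z^2}\ud z
\qquad\text{and}\qquad
p(t)=x(t)+\int_1^t\big(x(t)-x(z)\big)\ud z.
\end{align}
The first identity is the form of Myerson's Lemma used by \citet{CK24}. We call the non-negative integral in the second one the bidder's {\em premium}. Reducing her allocation at bids below $t$ can only increase it.

In our auctions, ties are broken by an order fixed in advance, and the first-ranked bidder is the {\em leader}. A uniformly random order makes them anonymous. An anonymous two-bidder auction can be run on the top two of $n$ bidders. This preserves monotonicity and, by (\ref{eq:pay}), both revenue guarantees.

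We next combine the two guarantees into one non-decreasing target. Let $w=\gamma\hu/\rho$ and, for $t\geq1$,
\begin{align*}
\bar r(t)=\begin{cases}\gamma\hu,&t\in[\hu,w]\\ \rho t,&\text{otherwise,}\end{cases}
\qquad\qquad r(t)=\min\{\bar r(t),\bar r(H)\}.
\end{align*}
Integration gives $\int_1^\infty r(t)t^{-2}\ud t=\gamma+\rho\ln M$, the left side of (\ref{eq:CK}).

\begin{lemma}\label{lem:target}
The pair $(\gamma,\rho)$ is achievable if and only if some DSIC auction on $[1,\infty)^n$ satisfies $\Rev(\vv)\geq r(\max_iv_i)$ for all $\vv$.
\end{lemma}
\begin{proof}
The restriction of such an auction to $[1,H]^n$ has both guarantees. Conversely, given an auction with both guarantees, round every bid down to the closed set $S=[1,H]\setminus(\hu,w)$ before applying its allocation rule. The new rule is monotone. By (\ref{eq:pay}), each payment is at least the old payment at the rounded vector. On $S$, the required revenue equals $r$, and rounding does not change $r$.
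\end{proof}

In impossibility proofs we use the auction of Lemma~\ref{lem:target} and assume that it is measurable. This loses nothing: rounding to a fine finite subset of $S$ gives a measurable auction that meets the target $(1-\epsilon)r$, and we can let $\epsilon\to0$.

Finally, for $t\geq1$ and $\sigma=1-1/t$, define
\begin{align*}
\ln_n t=\sum_{j\geq1}\frac{\sigma^j}{j+n-1}.
\end{align*}
Thus $\ln_1t=\ln t$ and $\ln_2t=\frac{t\ln t}{t-1}-1$. Also, $\ln_nt\leq(t-1)/n$, and $\ln_nt<\ln t$ for $n\geq2$ and $t>1$. When the highest bid $t$ is small, several of our auctions give the leader probability $h(t)$ and every other bidder probability $\ell(t)$, as follows.

\begin{lemma}\label{lem:series}
Let $\ell(t)=\rho\sum_{j\geq0}\sigma^j/(j+n)$, $W(t)=(t-1)\ell(t)=\rho t\ln_nt$, and $h=W'$. Then $h$ is increasing, $0\leq h-\ell\leq\rho(t-1)/(n+1)$, and
\begin{align*}
th-W+(n-1)\ell=\rho t,\qquad h+(n-1)\ell=\rho+n\rho\ln_nt.
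\end{align*}
\end{lemma}
\begin{proof}
Since $\sigma'=(1-\sigma)^2$, termwise differentiation gives $t(t-1)\ell'+n\ell=\rho t$ and $0\leq\ell'\leq\rho/(n+1)$. Together with $h=\ell+(t-1)\ell'$, these imply the bounds on $h-\ell$ and both identities. Differentiating the first identity gives $th'=\rho-(n-1)\ell'>0$.
\end{proof}

\section{The consistency vs.~robustness trade-off for two bidders}\label{sec:two}
Condition (\ref{eq:CK}) tests $r$ against the single weight $t^{-2}$. For two bidders we use a family of weights. For a triple $1\leq a<b\leq c$, let
\begin{gather*}
\theta=\frac{1/b-1/c}{1/a-1/c},\qquad \kappa=\frac1{1-\theta^2},\qquad \beta=1-\frac1a+\kappa\Big(\frac1a-\frac1b\Big),\\
\mu=\kappa\Big(1-\frac ab\Big)^2,\qquad \nu=\Big(1-\frac1a\Big)\Big(1-\frac1c\Big)+\frac{\mu(c-1)}{a(c-a)},\\
\omega(t)=\begin{cases}(t-1)/t^3,&t\in[1,a)\\ \kappa(t-1)/t^3,&t\in[a,b)\\ \mu/(t-a)^2,&t\in[b,c)\\ \nu/(t-1)^2,&t\in[c,\infty).\end{cases}
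\end{gather*}

\begin{theorem}\label{thm:two}
With two bidders, $(\gamma,\rho)$ is achievable if and only if
\begin{align}\label{eq:main}
\int_1^\infty r(t)\,\omega(t)\ud t\leq\beta\qquad\text{for every triple }1\leq a<b\leq c.
\end{align}
It suffices to check the triples of the forms $(1,b,b)$ and $(\hu,b,c)$.
\end{theorem}

Often a single explicit triple decides the matter; see Corollary~\ref{cor:two}. Both parts of the theorem rely on the following lemma, which we prove in Section~\ref{sec:onlyif}.

\begin{lemma}\label{lem:dual}
For every triple there is a symmetric function $\varphi\geq0$ on $[1,\infty)^2$ that vanishes on $[b,\infty)^2$, satisfies $\int_1^t\varphi(t,s)\ud s=\omega(t)$, and has integral $\frac{\mu}{a(c-a)}$ over $[c,\infty)\times[a,b)$. Every two-bidder DSIC auction on $[1,\infty)^2$ satisfies $\iint\Rev\cdot\varphi\leq2\beta$. Equality holds if, for each bidder, with $t$ her bid and $s$ the other bid,
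\begin{enumerate}
\item[(E1)] the item is always sold when $a\leq s<b\leq t$, and when $s<a$ and $t\geq c$;
\item[(E2)] for $s<b$, her allocation tends to $1$ as $t\to\infty$;
\item[(E3)] for $s<a$, her allocation is constant in $t\in(a,c)$.
\end{enumerate}
\end{lemma}

We will also use the identity
\begin{align}\label{eq:kappa}
\kappa\Big(\frac1a-\frac1b\Big)=\frac{1}{1+\theta}\Big(\frac1a-\frac1c\Big).
\end{align}

\subsection{Proving the ``if'' part of Theorem~\ref{thm:two}}\label{sec:if}
We construct an auction on $[1,\infty)^2$ that does not depend on $H$. Its revenue at highest bid $t$ will be at least $R(t)=\min\{\bar r(t),R^*\}$ for some constant $R^*$. We then show that (\ref{eq:main}) forces $R^*\geq\bar r(H)$.

Let $t$ be the bid of the leader and $s\leq t$ the bid of the other bidder, the {\em follower}. Most values of $t$ are {\em plain}: the leader gets probability $h(t)$ and the follower $\ell(t)$. The values in at most one interval $[\hu,t^*)$ are {\em split}. There the probabilities are $h(t)$ and $\ell(t)$ if $s\geq\hu$, and they are a constant $\widetilde h$ and a function $y(t)$ if $s<\hu$. Put $k=1$ at plain values and $k=\hu$ at split values, and let
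\begin{align*}
V(t)=(k-1)y(t)+(t-k)\ell(t).
\end{align*}
This is the utility of a bidder when both bids equal $t$, and a follower with $s\geq k$ pays $t\ell(t)-V(t)$. We also keep a function $W$ with $W'=h$, which will bound the leader's utility. To earn $\bar r(t)$, we maintain
\begin{align}\label{eq:balance}
t(h+\ell)-W-V=\bar r(t).
\end{align}
A state $(h,\ell,W)$ satisfying (\ref{eq:balance}) is called
\begin{itemize}
\item {\em slack} if $h+\ell<1$, $V=W$, and $0\leq h-\ell<\rho(t-1)$;
\item {\em tight} if $h+\ell=1$, $V\leq W$, and $h\geq\ell$.
\end{itemize}
On intervals where $\bar r(t)=\rho t$, the state follows the {\em flow} given by $W'=h$, $y'=\rho$, and
\begin{align*}
&h'=\frac{kD}{t(t-k)},\quad \ell'=\rho-\frac{D}{t-k}&&\text{while slack, where }D=\rho(t-1)-(h-\ell),\\
&h'=-\ell'=\frac{k\rho}{t-k}&&\text{while tight.}
\end{align*}

\begin{lemma}\label{lem:flow}
Run the flow, with right side $\rho t$ in (\ref{eq:balance}), from a slack or tight state at a time $t_0>k$. The state is slack until some finite time $b\geq t_0$ and tight from then on. Throughout, $h'>0$ and $\ell'<\rho$. The trajectory depends continuously on initial data with $h=\ell\leq1/2$ and $V=W$.
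\end{lemma}
\begin{proof}
The slack equations are linear. They give $V'=h$ and $t(h+\ell)'=\rho+h-\ell$, so they preserve $V=W$ and (\ref{eq:balance}). If $D=0$, then $D'=2\rho>0$. If $h=\ell$, then $(h-\ell)'=h'+\rho(k-1)/(t-k)>0$. Hence $0\leq h-\ell<\rho(t-1)$ is preserved too. It follows that $(h+\ell)'\geq\rho/t$, so $h+\ell$ reaches $1$ at a finite time that depends continuously on the initial data. The tight equations give $V'=\ell-\rho\leq W'$, so they preserve $V\leq W$ and (\ref{eq:balance}). The other claims are immediate from the equations.
\end{proof}

\paragraph{The construction.} Start at $t=1$ with the functions of Lemma~\ref{lem:series} for $n=2$. Just above $1$, they form a slack state and follow the flow with $k=1$. We use this flow except where stated otherwise. When $h$ reaches $1$, at a time $T$, we {\em stop}: we set $h=1$ and $\ell=0$ for all $t\geq T$, and $R^*=T-W(T)$. This happens eventually, because $h'=\rho/(t-1)$ in tight states.

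It remains to cross the interval $[\hu,w]$. Nothing is needed if $\gamma=\rho$ or if we stop before $\hu$. If $\hu=1<w$, we instead start with $h=\ell=\gamma/2$ and $W=V$ on $[1,w]$, which gives a slack or tight state at $w$. So assume $1<\hu<w$, and let $(h_0,\ell_0,W_0)$ be the state with which the flow arrives at $\hu$. It satisfies
\begin{align}\label{eq:arrive}
\hu h_0-W_0+\ell_0=\rho\hu.
\end{align}

\paragraph{Case 1: $\gamma\hu+2W_0\geq\hu$.} By (\ref{eq:balance}), this includes all tight arriving states. Put
\begin{align*}
\ell_1=\frac{(1-\gamma)\hu-W_0}{\hu-1},\qquad h_1=1-\ell_1,\qquad\text{so that}\quad \hu h_1-W_0+\ell_1=\gamma\hu.
\end{align*}
The quantity $(\hu-1)\ell_0$ equals $W_0$ in a slack state and $(1-\rho)\hu-W_0$ in a tight one. Either way $\ell_1\leq\ell_0$, and (\ref{eq:arrive}) gives $h_1\geq h_0$. If $h_1\geq1$, we stop at $T=\hu$, and $R^*=\hu-W_0$ lies in $[\rho\hu,\gamma\hu]$. Otherwise, we keep $(h,\ell)=(h_1,\ell_1)$ on $[\hu,w]$. The state is tight on this interval, and the flow resumes at $w$.

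\paragraph{Case 2: $\gamma\hu+2W_0<\hu$.} The arriving state is slack, and we use a split interval. It depends on a parameter $\eta\in[\ell_0,\eta^*]$, where
\begin{align*}
\eta^*=\min\Big\{\frac{\gamma\hu}2,\ \ \ell_0+(\gamma-\rho)\hu,\ \ \frac{(1-\gamma)\hu}{2(\hu-1)}\Big\}.
\end{align*}
We have $\ell_0\leq\eta^*$. Indeed, $W_0=(\hu-1)\ell_0$, so (\ref{eq:arrive}) gives $2\ell_0\leq\rho\hu$, and the case assumption handles the third term. Define
\begin{align*}
A=\gamma\hu-\eta,\qquad \widetilde h=\frac{A+W_0}{\hu},\qquad \widetilde W(t)=t\widetilde h-A,\qquad y(t)=\bar r(t)-A.
\end{align*}
Against a bid $s<\hu$, the leader has utility $\widetilde W(t)$ and pays $A$, and the follower pays $y(t)$. The revenue is therefore $\bar r(t)$. The second term in $\eta^*$ and (\ref{eq:arrive}) ensure that $\widetilde h\geq h_0$.

For $t\in[\hu,w]$, set $h=\ell=\gamma/2+\eta(1-1/\hu)$ and $W=V$. Then (\ref{eq:balance}) holds. The first and third terms in $\eta^*$ ensure that $y\leq\ell\leq1/2$. From $w$, follow the flow with $k=\hu$. By Lemma~\ref{lem:flow}, $\ell-y$ strictly decreases and tends to $-\infty$. It thus has a unique zero $t_\eta\geq w$, which is continuous in $\eta$. On $[\hu,t_\eta]$, equation (\ref{eq:balance}) and $\bar r=t\widetilde h-\widetilde W+y$ give
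\begin{align}\label{eq:diff}
W-\widetilde W=t(h-\widetilde h)+\hu(\ell-y),\qquad\text{hence}\qquad \Big(\frac{W-\widetilde W}{t}\Big)'=-\frac{\hu(\ell-y)}{t^2}\leq0.
\end{align}

Consider the continuous function $\Delta(\eta)=W(t_\eta)-\widetilde W(t_\eta)$. Since $W(\hu)-\widetilde W(\hu)=(\hu-1)(\eta-\ell_0)$, equation (\ref{eq:diff}) gives $\Delta(\ell_0)\leq0$. We claim that $\Delta(\eta^*)\geq0$ if $\eta^*$ equals one of its first two terms. For $\eta=\gamma\hu/2$, we have $t_\eta=w$ and $\ell=y$ on $[\hu,w]$, so this follows from (\ref{eq:diff}). For $\eta=\ell_0+(\gamma-\rho)\hu$, we have $\widetilde h=h_0$ and, at $t=t_\eta$,
\begin{align*}
W\geq V=(t-1)\big(\ell_0+\rho(t-\hu)\big)\geq(t-1)\ell_0+(h_0-\ell_0)(t-\hu)=\widetilde W,
\end{align*}
because $h_0-\ell_0<\rho(\hu-1)$. Therefore one of the following two cases applies.

\paragraph{Case 2a: $\Delta(\eta)=0$ for some $\eta$.} Use this $\eta$ and let $t^*=t_\eta$. At $t^*$ we have $\ell=y$, $W=\widetilde W$ and, by (\ref{eq:diff}), $h=\widetilde h$. The state is thus also slack or tight for $k=1$, and we resume the plain flow. The split interval is feasible, since $\widetilde h+y(t)\leq h(t^*)+\ell(t^*)\leq1$ there.

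\paragraph{Case 2b: $\Delta$ has no zero.} Then $\Delta(\eta^*)<0$ and $\eta^*$ equals its third term. Use $\eta=\eta^*$. Now $h=\ell=1/2$ on $[\hu,w]$, and $h+\ell=1$ afterwards. By (\ref{eq:diff}), $h(t_\eta)<\widetilde h$, and so $\widetilde h+y(t_\eta)>1$. On the other hand,
\begin{align*}
\widetilde h+y(w)=\frac{1+\gamma}2+\frac{W_0}{\hu}<1.
\end{align*}
Let $t^*\in(w,t_\eta)$ solve $\widetilde h+y(t^*)=1$; the split interval is then feasible. At $t^*$ we have $1/2\leq h<\widetilde h$, and (\ref{eq:diff}) gives $W-\widetilde W=(t^*-\hu)(h-\widetilde h)<0$. Hence $(t^*-1)y\leq V\leq W<\widetilde W$. So $(\widetilde h,y,\widetilde W)$ is a tight state for $k=1$, and we resume the plain flow from it.

\paragraph{Truthfulness and revenue.} Fix the bid $s$ of one bidder and raise the other bid. The allocation of the second bidder is first $y(s)$, if $s$ is split and her bid is below $\hu$. It is then $\ell(s)$, and finally the leader's probability. We have $y\leq\ell\leq h$, and the leader's probability never decreases. So the auction is DSIC.

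Let $b$ be the first time at which the state is tight, with two conventions. If $\hu=1<w$, or in Case~2a, we take the first such time that is at least $w$. In Case~2b, we take any $b\in(\hu,w]$. The leader's utility at $t=s$ is $V(s)\leq W(s)$, with equality for $s<b$, and its derivative in $t$ is her allocation. It is therefore at most $W(t)$, or equal to $\widetilde W(t)$ when $t$ is split and $s<\hu$. By (\ref{eq:balance}) and the stopping rule, $\Rev(t,s)\geq R(t)$. Equality holds for $s<b$, with one exception. In Case~2b, for $s\in[\hu,b)$ and $t\geq t^*$, the revenue exceeds $R(t)$ by the jump of $W$ at $t^*$.

\paragraph{The value of $R^*$.} In Case~2b, and in Case~2a with $b<t^*$, take the triple $(\hu,b,t^*)$. In all other cases, take $(1,b,b)$. Conditions (E1)--(E3) hold by construction. Outside Case~2b, Lemma~\ref{lem:dual} therefore gives $\int R\,\omega=\beta$.

Suppose that $\bar r(H)>R^*$. Then $r\geq R$, and $r-R$ is a positive constant for large $t$. Outside Case~2b we get $\int r\,\omega>\beta$, contradicting (\ref{eq:main}). In Case~2b, let $b\downarrow\hu$. By (\ref{eq:kappa}), $\mu\to0$. The exceptional profiles then have vanishing weight, so $\int R\,\omega-\beta\to0$. Meanwhile, $\nu\geq(1-1/\hu)(1-1/t^*)$ keeps $\int(r-R)\omega$ bounded away from zero, and we again contradict (\ref{eq:main}). Hence $\bar r(H)\leq R^*$, and the auction meets the target $r$. \qed

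\subsection{Proving the ``only if'' part of Theorem~\ref{thm:two}}\label{sec:onlyif}
If $(\gamma,\rho)$ is achievable, Lemmas~\ref{lem:target} and~\ref{lem:dual} give $2\int r\,\omega\leq\iint\Rev\cdot\varphi\leq2\beta$. It remains to prove Lemma~\ref{lem:dual}. Besides $\varphi$, we construct a function $\lambda\geq0$ that serves as the multiplier of the constraint $x_1+x_2\leq1$.

\paragraph{The functions $\varphi$ and $\lambda$.} Define
\begin{align*}
K(s)=\frac{\kappa(b-s)^2}{b^2s}\ \text{ for }s\in[a,b],\qquad
K(s)=(c-s)\Big(\frac{1/s-1/a}{c}+\frac{K(a)}{c-a}\Big)\ \text{ for }s\in[1,a).
\end{align*}
Note that $K(a)=\mu/a$ and $K(1)=\nu$. For $s\leq b<t$, let
\begin{align*}
N(t,s)=\begin{cases}\mu/(t-a)^2,&s<a\text{ and }t<c\\ sK(s)/(t-s)^2,&\text{otherwise.}\end{cases}
\end{align*}
This function is continuous in $s$ and vanishes at $s=b$. It is also non-increasing in $s$. On $[a,b]$, this holds because $(b-s)/(t-s)$ is non-increasing. For $s<a$, we have $sK(s)=(1-s/c)(1-s/s_0)$, where
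\begin{align*}
\frac1{s_0}=\frac1a-\frac{cK(a)}{c-a}=\frac1a-\frac{1-\theta}{1+\theta}\Big(\frac1a-\frac1c\Big).
\end{align*}
Thus $a<s_0\leq c$. For $t\geq c$, both $(c-s)/(t-s)$ and $(s_0-s)/(t-s)$ are positive and non-increasing on $[1,a)$, as needed. The same formulas show that $K$ is non-increasing.

For $s<b<t$, let
\begin{align*}
\varphi(t,s)=-\partial_s\big(N(t,s)/s\big),\qquad\lambda(t,s)=-\partial_sN(t,s).
\end{align*}
For $s<t<b$, let $\varphi(t,s)$ be $1/(st)^2$ if $t<a$, and $\kappa/(st)^2$ otherwise. Extend both functions symmetrically, and set them to zero elsewhere. They are non-negative; we ignore null sets from now on. For $t>b$, we have $\int_1^t\varphi(t,s)\ud s=N(t,1)=\omega(t)$, and for $t<b$ the formula for $\omega$ is immediate. The integral of $\varphi$ over $[c,\infty)\times[a,b)$ is $K(a)/(c-a)$, as claimed.

\paragraph{Posted prices.} Set $K(s)=0$ for $s>b$, and define
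\begin{align*}
E(q,s)=q\int_q^\infty\varphi(t,s)\ud t,\qquad L(q,s)=-K'(s)+\int_q^\infty\lambda(t,s)\ud t.
\end{align*}
Here $E(q,s)$ is the weighted revenue from offering the price $q$ to a bidder whose opponent bids $s$. We claim that $E\leq L$, with equality unless $s<a<q<c$.

If $s>b$, both sides equal $N(s,q)$ for $q<b$ and vanish for $q\geq b$. Now let $s<b$. Put $q_0=b$ if $s>a$, and $q_0=c$ if $s<a$. For $q\geq q_0$,
\begin{align*}
E(q,s)=-\partial_s\frac{qK(s)}{q-s}=-K'(s)-\partial_s\frac{sK(s)}{q-s}=L(q,s).
\end{align*}
At $q=q_0$, this value is $\kappa/s^2$ if $s>a$, and $1/s^2$ if $s<a$. Since $\lambda(t,s)=0$ for $t<q_0$, the function $L$ keeps this value for all $q\leq q_0$. If $s>a$, so does $E$, because $\varphi(t,s)=\kappa/(st)^2$ for all $t<b$.

For $s<a$, let $G(q)=s^2\int_q^c\varphi(t,s)\ud t$. We need $G(q)\leq1/q-1/c$ for $q\leq c$, with equality for $q\leq a$. For $q\in[b,c]$, identity (\ref{eq:kappa}) gives
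\begin{align*}
G(q)=\frac{\mu}{q-a}-\frac{\mu}{c-a}=\Big(\frac1q-\frac1c\Big)\cdot\frac1{1+\theta}\cdot\frac{1/a-1/b}{1/a-1/q}\leq\frac1q-\frac1c.
\end{align*}
In particular, $G(b)=\frac{\theta}{1+\theta}(1/a-1/c)$, and so $G(a)=G(b)+\kappa(1/a-1/b)=1/a-1/c$. For $q\in[a,b]$, we get $G(q)=G(a)-\kappa(1/a-1/q)\leq1/q-1/c$, as $\kappa\geq1$. For $q\leq a$, we get $G(q)=G(a)+1/q-1/a=1/q-1/c$. This proves the claim.

\paragraph{General auctions.} Fix the bid $s$ of bidder~2. Regard $x_1(\cdot,s)$ as the distribution function of a measure on $[1,\infty)$, with its initial value placed at $1$. By Myerson's Lemma, $p_1(t,s)=\int_{[1,t]}q\ud x_1(q,s)$ for almost all $t$. Exchanging integrals gives
\begin{align*}
\int p_1(t,s)\varphi(t,s)\ud t&=\int E(q,s)\ud x_1(q,s)\leq\int L(q,s)\ud x_1(q,s)\\
&=-K'(s)\,x_1(\infty,s)+\int x_1(t,s)\lambda(t,s)\ud t.
\end{align*}
Integrate over $s$ and add the same inequality for bidder~2. Since $x_1+x_2\leq1$ and $K'\leq0$,
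\begin{align*}
\iint\Rev\cdot\varphi\leq-2\int_1^bK'(s)\ud s+\iint\lambda=2\int_1^bL(1,s)\ud s=2\beta.
\end{align*}
Under (E3), replacing $E$ by $L$ loses nothing. Under (E1) and (E2), neither does the last step. This proves Lemma~\ref{lem:dual} and completes the proof of Theorem~\ref{thm:two}. \qed

\section{The trade-off as a function of the number of bidders}\label{sec:many}
We now turn to general $n$. The first theorem is most useful when $n\rho$ is small. The choice $b=1$ in its first part recovers (\ref{eq:CK}).

\begin{theorem}\label{thm:every}
Consider $n\geq2$ bidders.
\begin{enumerate}
\item[(i)] The pair $(\gamma,\rho)$ is achievable if some $b\in[1,\hu]$ satisfies
\[\rho+n\rho\ln_nb\leq1\qquad\text{and}\qquad\gamma+\rho\ln_nb+\rho\ln(M/b)\leq1.\]
\item[(ii)] Every achievable pair satisfies $\gamma+\rho\ln_n\hu\leq1$ and $\gamma+\rho\ln(M/n)\leq1+\rho+\gamma n/(2\hu)$.
\end{enumerate}
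\end{theorem}

The second theorem concerns large $n$. With $z^+=\max\{z,0\}$, let
\begin{align*}
\Phi=\int_1^\infty\frac{(r(t)-1)^+}{(t-1)^2}\ud t.
\end{align*}

\begin{theorem}\label{thm:large}
Consider $n\geq2$ bidders.
\begin{enumerate}
\item[(i)] The pair $(\gamma,\rho)$ is achievable if $\Phi\leq1-1/n$.
\item[(ii)] For every $\hu$ and $1/\hu<\rho_0\leq\rho_1<1$, there are $\alpha>0$ and $n_0$ such that, for all $n\geq n_0$, $\rho\in[\rho_0,\rho_1]$, $\gamma$, and $H$, the pair $(\gamma,\rho)$ is achievable if $\Phi\leq1-\rho/n-e^{-\alpha n}$.
\item[(iii)] Every achievable pair satisfies $\Phi\leq1-\rho/n$.
\end{enumerate}
\end{theorem}

We prove the sufficient conditions in Section~\ref{sec:suff} and the necessary ones in Section~\ref{sec:nec}. Section~\ref{sec:appl} contains applications.

\subsection{Proving the sufficient conditions}\label{sec:suff}
Let $t$ and $s$ denote the highest and the second highest bid.

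\begin{proof}[Proof of Theorem~\ref{thm:every}(i)]
The leader gets $h(t)$ and every other bidder gets $\ell(t)$. For $t<b$, use the functions of Lemma~\ref{lem:series}; they are feasible by the first assumption. For $t\geq b$, let
\begin{align*}
\ell(t)=0,\qquad h(t)=\frac{r(t)}t+\rho\ln_nb+\int_b^t\frac{r(z)}{z^2}\ud z,\qquad W(t)=th(t)-r(t).
\end{align*}
Then $W$ is continuous at $b$ and $W'=h$. The function $h$ is non-decreasing, since $h(b)=(r(b)+W(b))/b\geq h(b-)$ and $\ud h=\ud r/t$ afterwards. Its limit is at most $1$ by the second assumption. As $\ell\leq h$, the rule is monotone. The leader's utility is $(s-1)\ell(s)+W(t)-W(s)\leq W(t)$, and every other bidder pays $\ell(t)$. The revenue is thus at least $th-W+(n-1)\ell=r(t)$.
\end{proof}

For Theorem~\ref{thm:large}, put $g=(r-1)^+$, which vanishes near $1$, and $f(t)=\int_{(1,t]}\frac{\ud g(z)}{z-1}$. The function $f$ is non-decreasing. Integration by parts gives
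\begin{align}\label{eq:f}
f(\infty)=\Phi,\qquad\int_1^t\big(f(t)-f(z)\big)\ud z=g(t).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:large}(i)]
Give the leader $1/n+f(t)\leq1$ and divide the rest equally among the other bidders. This is a mixture of the pooling auctions of \citet{ABB23}. A bidder who does not lead gets at most $1/n$. So the rule is monotone, and by (\ref{eq:f}) the leader's premium is at least $g(t)$. By (\ref{eq:pay}), the revenue is at least $1+g(t)\geq r(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(ii)]
We lower the leader's initial probability from $1/n$ to almost $\rho/n$. This forces us to leave her some extra utility when $s$ is not very close to $1$. We take it back on a fixed interval of bids, where the second-ranked bidder makes up the lost revenue.

All constants below depend only on $\hu$, $\rho_0$, and $\rho_1$. Fix $1/\rho_0<t_1<t_2<\hu$ and let $J=[t_1,t_2]$. Fix a Lipschitz function $\psi$ that equals $1$ on $[1,t_1]$, equals $0$ on $[t_2,\infty)$, and has $\int_1^{t_2}\psi=0$. Then $\Psi(t)=\int_1^t(\psi(t)-\psi(z))\ud z$ vanishes outside $J$. Let $C$ bound both $|\Psi|$ and $(t_2-1)|\psi|$. Let $\epsilon=e^{-\alpha n}$, with $n\geq3$ so large that $\rho_1(1+\epsilon)<1$. Define
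\begin{align*}
\tau(t)&=\min\{1,\rho\max\{t,1+\epsilon\}\},& h(t)&=\frac{\tau(1)}n+f(t),& \ell(t)&=\frac{\tau(t)-h(t)}{n-1},\\
\delta(s)&=\frac{\tau(s)-\tau(1)}{n-1},& B(s)&=C\int_1^s\frac{\delta'(z)}{z-1}\ud z,& h_s(t)&=h(t)+\delta(s)\psi(t).
\end{align*}
The assumption on $\Phi$ gives $h\leq1$. Since $\delta'$ is supported on $[1+\epsilon,1/\rho]$,
\begin{align}\label{eq:small}
0\leq\ell,\delta\leq\frac1{n-1},\qquad \delta(s)|\psi(t)|\leq B(s)\leq\frac{C(\alpha n+\ln\hu)}{n-1}.
\end{align}
Choosing $\alpha$ small and then $n_0$ large makes these quantities smaller than any given positive constant.

The leader gets $h_s(t)$, and the second-ranked bidder gets $\ell(t)+B(s)\one_J(t)$. Each of the others gets
\begin{align}\label{eq:others}
\ell(t)-\frac{\delta(s)\psi(t)+B(s)\one_J(t)}{n-2}.
\end{align}

{\em Feasibility.} The probabilities sum to $\tau(t)\leq1$. On $J$ we have $f'\geq\rho_0/\hu$, so $h_s$ is non-decreasing for large $n$, and hence positive. For $t\leq1/\rho$, the value (\ref{eq:others}) is non-negative because $\ell(t)=h(1)+\delta(t)\geq\delta(s)$. For $t\in(1/\rho,t_2]$, this follows from (\ref{eq:small}) and
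\begin{align*}
(n-1)\ell(t)=1-h(t)\geq f(\hu)-f(t_2)\geq\rho_0\ln\frac{\hu-1}{t_2-1}.
\end{align*}
For $t>t_2$, it equals $\ell(t)\geq0$.

{\em Monotonicity.} We first show that, for all $s>1$,
\begin{align}\label{eq:average}
\ell(s)+B(s)\one_J(s)\leq\frac1{s-1}\int_1^sh_s(z)\ud z\leq h_s(s).
\end{align}
For $s<t_1$, the left side is $\ell(s)\leq h(1)+\delta(s)=h_s(1)$; this bound also holds at $s=1$. For $s\geq t_1$, the middle term is at least the average of $f$ over $[1,t_1]$. That average is at least the positive constant $\int_{1/\rho_0}^{t_1}(\rho_0z-1)(z-1)^{-2}\ud z$, so (\ref{eq:small}) applies.

Now let a bidder raise her bid while the highest other bid is $s$. While she ranks third or lower, her allocation is constant and, by (\ref{eq:small}), at most $\ell(s)$. While she ranks second, it is non-decreasing and lies between $\ell(s)$ and the left side of (\ref{eq:average}). After that it is $h_s$. So the rule is monotone.

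{\em Revenue.} By (\ref{eq:average}), the leader's utility is at most $\int_1^th_s(z)\ud z$. By (\ref{eq:f}), her premium is therefore at least
\[g(t)+\delta(s)\Psi(t)\geq g(t)-C\delta(s)\one_J(t).\]
For $t\in J$, the second-ranked bidder would get at most $\ell(t)+B(z)$ with a bid $z\leq s$. Her premium is thus at least $\int_1^s(B(s)-B(z))\ud z=C\delta(s)$. By (\ref{eq:pay}), the revenue is at least $\tau(t)+g(t)\geq r(t)$.
\end{proof}

\subsection{Proving the necessary conditions}\label{sec:nec}
Consider an auction that meets the target $r$.

\begin{proof}[Proof of Theorem~\ref{thm:every}(ii)]
The first inequality is trivial for $\hu=1$, so let $\sigma=1-1/\hu>0$. Suppose that bidder $i$ bids $\hu$ and the others bid less. Revenue and utilities sum to at most $\hu$, so her utility is at most $(1-\gamma)\hu$. By (\ref{eq:pay}), $\int_1^{\hu}p_i(z,\vv_{-i})z^{-2}\ud z\leq1-\gamma$. Integrating over the other bids and summing over $i$ gives
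\begin{align*}
n(1-\gamma)\sigma^{n-1}\geq\int_{[1,\hu)^n}\frac{\Rev(\vv)}{\prod_jv_j^2}\ud\vv\geq n\rho\int_1^{\hu}\Big(1-\frac1t\Big)^{n-1}\frac{\ud t}t=n\rho\,\sigma^{n-1}\ln_n\hu.
\end{align*}
The last step substitutes $z=1-1/t$ and expands $1/(1-z)$.

For the second inequality, draw the bids independently with density $t^{-2}$ on $[1,\infty)$. By (\ref{eq:pay}), each bidder pays at most $1$ in expectation. Hence $\int_1^\infty r(t)(1-1/t)^{n-1}t^{-2}\ud t\leq1$. Using $1-(1-1/t)^{n-1}\leq\min\{1,n/t\}$ and $r(t)\leq\rho t+\gamma\hu\one_{t\geq\hu}$, we get
\[
\gamma+\rho\ln M=\int_1^\infty\frac{r(t)}{t^2}\ud t\leq1+\rho(1+\ln n)+\frac{\gamma n}{2\hu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(iii)]
When all bids are $1$, some bidder gets probability at least $\rho/n$. Let $x(t)$ and $u(t)$ be her allocation and utility when she bids $t$ and the others bid $1$. The others pay at most $1-x(t)$ in total, so $(t-1)x(t)-u(t)\geq r(t)-1$. The left side is her premium, so it is also non-negative. Thus, almost everywhere,
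\begin{align*}
\Big(\frac{u(t)}{t-1}\Big)'=\frac{(t-1)x(t)-u(t)}{(t-1)^2}\geq\frac{(r(t)-1)^+}{(t-1)^2}.
\end{align*}
The ratio $u(t)/(t-1)$ is an average of values of $x$, so it lies in $[\rho/n,1]$. Integrating proves the claim.
\end{proof}

\subsection{Applications}\label{sec:appl}
Parts (i) and (iii) of Theorem~\ref{thm:large} show that a pair is achievable with some number of bidders if and only if $\Phi<1$. The next corollary collects the consequences for a fixed $n$.

\begin{corollary}\label{cor:many}
Consider $n\geq2$ bidders.
\begin{enumerate}
\item[(a)] If $\hu>1$ and $(\gamma,\rho)$ satisfies (\ref{eq:CK}), then $((1+\epsilon)\gamma,(1+\epsilon)\rho)$ is achievable for some $\epsilon>0$.
\item[(b)] If $\gamma\geq1-(1-\rho)/n$ and $H\leq\gamma\hu/\rho$, then $(\gamma,\rho)$ is achievable if and only if $\gamma+\rho\ln_n\hu\leq1$.
\item[(c)] Let $m=\min\{n,1/\rho\}$ and $\hu\geq\gamma m/\rho$. Then $(\gamma,\rho)$ is achievable if $\gamma+\rho\ln(M/m)\leq1-\rho$, and only if $\gamma+\rho\ln(M/m)\leq1+3\rho/2$.
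\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $b$ slightly above $1$ in Theorem~\ref{thm:every}(i). Both inequalities are strict, and scaling the pair does not change $M$. For (b), necessity is in Theorem~\ref{thm:every}(ii). For sufficiency, take $b=\hu=M$ and note that $\rho+n\rho\ln_n\hu\leq\rho+n(1-\gamma)\leq1$.

For sufficiency in (c), take $b=m$ and use $\ln_nm\leq(m-1)/n$. If $m=n$, necessity follows from Theorem~\ref{thm:every}(ii). If $m=1/\rho$, Theorem~\ref{thm:large}(iii) gives
\[\gamma+\rho\ln M\leq\Phi+\int_1^\infty\frac{\min\{r(t),1\}}{t^2}\ud t\leq1+\rho\ln m+\rho.\qedhere\]
\end{proof}

For example, let $H=\hu$ and let $\gamma$ be close enough to $1$, depending on $n$ and $H$. Condition (\ref{eq:CK}) allows robustness $(1-\gamma)/\ln H$. By part (b), the optimum over all auctions is $(1-\gamma)/\ln_nH\geq n(1-\gamma)/(H-1)$.

Finally, we give the closed form from which the two-bidder entries of our table are computed. For the first row, take $\hu=H$.

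\begin{corollary}\label{cor:two}
Let $\hu>1$, let $b_\rho$ solve $\rho+2\rho\ln_2b_\rho=1$, and let $b=\min\{\hu,b_\rho\}$. Assume that $\gamma+2\rho\ln_2b\geq1$, which always holds when $\hu\geq b_\rho$. With two bidders, $(\gamma,\rho)$ is achievable if and only if
\begin{align*}
\frac{(\gamma-\rho)\hu}{\hu-1}+\rho\ln\frac{\hu-1}{b-1}+\rho\Big(\ln\frac{H-1}{\gamma\hu/\rho-1}\Big)^+\leq\frac{b\,(1-\rho-\rho\ln_2b)}{b-1}.
\end{align*}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:series}, the initial flow of Section~\ref{sec:if} becomes tight at $b_\rho$. The assumption excludes Case~2, so the proof of Theorem~\ref{thm:two} uses only the triple $(1,b,b)$. For this triple, (\ref{eq:main}) reads
\[\rho\Big(1-\frac1b\Big)\ln_2b+\Big(1-\frac1b\Big)^2\int_b^\infty\frac{r(t)}{(t-1)^2}\ud t\leq1-\frac1b.\]
Integration by parts gives the stated inequality.
\end{proof}

\section{Conclusion}
Selling to lower bidders improves the trade-off between consistency and robustness, even when valuations are adversarial. We have determined the trade-off over all DSIC auctions for two bidders, in the limit of many bidders, and for every $n$ in a regime of high consistency. The exact trade-off for a fixed $n\geq3$ and all parameters remains open. The proof of Theorem~\ref{thm:large}(ii) points to a new feature of that case: the lower bidders can be made to compete for the probability that the leader does not receive. It would also be interesting to extend Theorem~\ref{thm:two} to arbitrary non-decreasing revenue targets, which would cover robustness as a function of the prediction error.

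\end{document}
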